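# Statistical Properties of the Random Scenario Generator for Drug-Combination Trials

Claude

*Autonomous unpublished manuscript*

***Abstract***: Pan, Lin and Yuan evaluated their keyboard combination design on random dose–toxicity matrices, so that the comparison would not depend on hand-picked scenarios. This paper asks which scenarios their generator produces, and how rarely it produces the others. We give its density on every grid and prove a full large deviation principle as the grid is refined. With order $n$ levels of each drug, the speed is $n\log n$. The rate of a toxicity surface is the number of times it changes value along a line of constant total dose, integrated over these lines. The generator therefore concentrates on surfaces on which the two drugs are interchangeable level for level. Its cheapest departures from them are cliffs, whose cost does not depend on their height. The maximum tolerated dose contour also satisfies a large deviation principle, with rate equal to the total variation of the total dose along the contour.

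## 1 Introduction

Phase I designs for finding the maximum tolerated dose (MTD) are compared mainly by simulation, and the outcome depends on the scenarios chosen. Random scenarios are meant to remove this dependence. For a single agent, examples include the Dirichlet construction of Oron and Hoff [2] and the pseudo-uniform algorithm of Clertant and O'Quigley [3]. For two agents, Pan, Lin and Yuan [1] proposed a generator that fills a toxicity matrix outward from one escalation path. An average over random scenarios is a Bayes risk with the generator as prior, so it matters what this prior contains. We know of no study of this question.

The filling rule of [1] turns out to be a known stochastic process. Read one diagonal at a time, it is the random average process of Ferrari and Fontes [4] with uniform weights. Its dual is the beta random walk in random environment of Barraquand and Corwin [6], which is closely related to a discrete-time version of the Kipnis–Marchioro–Presutti (KMP) model [7, 8]. Much is known about these models:

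- the hydrodynamic limit, Gaussian fluctuations and gamma invariant measures [5];
- the tails of the walk in a typical environment [6];
- large deviations on the diffusive scale, studied both rigorously and by physical arguments [9, 10, 11].

Closest to our question, Meerson and Sasorov [12] predicted from macroscopic fluctuation theory that an extreme KMP current $Q$ has log-probability of order $-Q\log Q$. This anticipates the logarithm in our speed. Extreme energy transfers have recently been studied through duality in [13]. Those two papers concern a single observable. A dose matrix calls for the large deviations of the entire space–time profile, with time and space on the same scale. To our knowledge, no such result has been obtained for these models.

We prove such a result for the generator, with matching upper and lower bounds and an explicit rate. In contrast to the quadratic action of the diffusive theory, the rate counts jumps. The proofs are self-contained and do not use the determinantal formulas of [6].

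Section 2 describes the generator and states the results for the toxicity surface. Section 3 treats the MTD contour, Section 4 gives examples, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 The generator and its statistical properties

### 2.1 The generator

Drug A has $J$ levels and drug B has $K$ levels. A cell $v=(j,k)$ has toxicity probability $p_v$, *level* $s(v)=j+k$ and *offset* $t(v)=k-j$. An *escalation path* goes from $(1,1)$ to $(J,K)$, raising one index by one at each step. Fix a target $\phi$ and an upper bound $p_{\max}$ with $0<\phi<p_{\max}\le1$. The generator of [1, Section 4.1] has four steps.

- **Step 1.** Choose a *pivot* $c=(j_0,k_0)$ uniformly and set $p_c=\phi$.
- **Step 2.** Form the *pivotal path* $(1,1)\to(j_0,1)\to(j_0,K)\to(J,K)$.
- **Step 3.** Put a sorted ${\rm Unif}(0,\phi)$ sample on the path before $c$, and a sorted ${\rm Unif}(\phi,p_{\max})$ sample after $c$.
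- **Step 4.** Working away from the path, set
$$p_v=(1-U_v)\,p_{v^-}+U_v\,p_{v^+},\tag{1}$$
where the $U_v$ are independent ${\rm Unif}(0,1)$ variables. The *parents* $(v^-,v^+)$ are $((j,k-1),(j+1,k))$ on the side of the path toward $(1,K)$, and $((j-1,k),(j,k+1))$ on the other side.

On two points we follow the worked example in [1, Appendix D]. The main text of [1] prints $(j-1,k-1)$ for the parent $(j-1,k)$, which would not preserve monotonicity. It also draws $p_{\max}$ from a beta law with mean $\mu$ and variance $\mu(1-\mu)$, and no such beta law exists. The example takes $p_{\max}=1-e^{-JK/8}$. We need only that $p_{\max}$ is nonrandom and tends to 1 as the grid grows.

### 2.2 Statistical properties

The pivotal path treats the two drugs differently, but this has no effect on the output. To see why, consider the *free generator*, which has no pivot. It puts a sorted ${\rm Unif}(0,p_{\max})$ sample on an arbitrary escalation path and then applies Step 4.

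Any two adjacent cells are either consecutive on the path or a cell and one of its parents. Hence the possible outputs are exactly the increasing matrices with entries in $(0,p_{\max})$. Each cell $v$ off the path contributes a factor $1/(p_{v^+}-p_{v^-})$ to the density. The path has one cell on each level, so exactly one of $(j,k+1)$ and $(j+1,k)$ has the parents $(j,k)$ and $(j+1,k+1)$. Finally, conditioning a sorted uniform sample on one of its entries gives Step 3. This proves the following finite-grid counterpart of the gamma invariance in [5, Example 2.1].

**Theorem 1 (Invariance).** For every escalation path, the free generator has density
$$\frac{(J+K-1)!}{p_{\max}^{\,J+K-1}}\prod_{j<J,\ k<K}\frac1{p_{j+1,k+1}-p_{jk}}$$
on increasing matrices with entries in $(0,p_{\max})$. Given its pivot $c$, the generator has this law conditioned on $p_c=\phi$. In particular, any escalation path through $c$ may replace the pivotal path.

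For example, given the pivot, every cell $v$ below $c$ in the partial order has $p_v/\phi\sim{\rm Beta}(s(v)-1,\,s(c)-s(v))$. This law depends on $v$ only through $j+k$.

To study the whole surface, fix positive integers $a,b$ and let $J=an$ and $K=bn$. On $D=(0,a)\times(0,b)$, define
$$p^{(n)}(x,y)=p_{\lceil nx\rceil,\lceil ny\rceil}.$$
This is a random element of the set $\mathcal F$ of functions $D\to[0,1]$ that are nondecreasing in each variable. We give $\mathcal F$ the $L^1$ metric, in which it is compact by Helly's theorem.

We also use the coordinates $s=x+y$, the total dose, and $t=y-x$. We write $f[s,t]$ for the value of $f$ in these coordinates, and call a line of constant $s$ an *antidiagonal*.

For $f\in\mathcal F$, let $N_s(f)\in\{0,1,\dots,\infty\}$ be the number of times $f$ changes value along the antidiagonal $s$. Precisely, it is the supremum of the $N$ for which there are continuity points $z_0,\dots,z_N$ of $f$, in order on that antidiagonal, with $f(z_{i-1})\neq f(z_i)$ for all $i$. It is 0 if there are no such points. Define
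$$I(f)=\int_0^{a+b}N_s(f)\,ds .$$
Monotone functions that agree almost everywhere have the same continuity points and agree at them, so $I$ is well defined on $\mathcal F$.

We say that $X_n$ satisfies the *large deviation principle* (LDP) with rate $I$ if $I$ is lower semicontinuous and, for every Borel set $E$,
$$-\inf_{E^\circ}I\le\liminf_{n\to\infty}\frac{\log\Pr(X_n\in E)}{n\log n}\le\limsup_{n\to\infty}\frac{\log\Pr(X_n\in E)}{n\log n}\le-\inf_{\bar E}I .$$

**Theorem 2 (Large deviations).** The generated surface $p^{(n)}$ satisfies the LDP in $\mathcal F$ with rate $I$.

Informally, the generator lands near $f$ with probability $n^{-nI(f)}$. The lower bound has a simple explanation. A cliff parallel to a dose axis survives if each cell beside it copies its neighbor to within about $1/n$. This costs a factor $1/n$ per cell, whatever the height of the cliff. The harder half of the theorem is that no other arrangement of the order $n^2$ variables $U_v$ is cheaper. The proof is in Appendix D and relies on Lemmas A–C.

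**Corollary (Concentration).**

(a) For every $\delta>0$ there is $C_0>0$ such that, for large $n$, with probability at least $1-n^{-C_0n}$ the surface $p^{(n)}$ is within $\delta$ of a function of $x+y$.

(b) Let $f\in\mathcal F$ be $C^1$ on $\bar D$, with $\partial_xf\ne\partial_yf$ somewhere. There are constants $C_1,C_2>0$ such that, for every small $\delta$ and all $n\ge n_0(\delta)$,
$$n^{-C_2n/\delta}\le\Pr(\|p^{(n)}-f\|_1\le\delta)\le n^{-C_1n/\delta}.$$

The proof is in Appendix E. Part (b) applies, for instance, to a logistic model with unequal slopes.

## 3 The MTD contour

A combination design searches along the boundary between tolerable and overly toxic doses. In the coordinates $(s,t)$, the region $D$ lies between the graphs of
$$\underline\gamma(t)=|t|\quad\text{and}\quad\overline\gamma(t)=\min(2a+t,\,2b-t),\qquad -a\le t\le b .$$
A *contour* is a 1-Lipschitz function $\gamma$ on $[-a,b]$ with $\underline\gamma\le\gamma\le\overline\gamma$. Contours form a compact space under the uniform metric. The *MTD contour* $\Gamma_n$ is the contour whose graph separates $\{p^{(n)}\le\phi\}$ from $\{p^{(n)}>\phi\}$.

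**Theorem 3 (MTD contour).** The contour $\Gamma_n$ satisfies the LDP with rate
$$V(\gamma)=\int_{\{\underline\gamma<\gamma<\overline\gamma\}}|\gamma'(t)|\,dt,$$
the total variation of the total dose along the part of the contour inside $D$.

This does not follow from Theorem 2 by the contraction principle, because a surface that stays close to $\phi$ on a wide band can have any contour in that band. The proof in Appendix F shows that this freedom gains nothing.

There are only $\binom{J+K}{J}=e^{O(n)}$ lattice contours. Hence a contour with $V(\gamma)>0$ is far less likely to be approximated by the generator than by a uniformly chosen lattice contour.

## 4 Examples

### 4.1 Standard contour shapes

Table 1 evaluates $V$ for an $n\times n$ grid, so that $a=b=1$.

**Table 1.** Rates of some MTD contours, with $0<r<1$.

| Scenario | Contour | $V$ |
|---|---|---|
| Interchangeable drugs | $x+y=r$ | $0$ |
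| Unequal potency, $0<\beta<r$ | $x+\beta y=r$ | $1-\beta$ |
| Only drug A is dose limiting | $x=r$ | $1$ |
| Separate dose limits | $\max(x,y)=r$ | $2r$ |
| Antagonism | $x^2+y^2=r^2$ | $2(\sqrt2-1)r$ |
| Independent linear toxicities | $(1-x)(1-y)=1-\phi$ | $2(1-\sqrt{1-\phi})^2$ |

### 4.2 Selecting scenarios by the number of MTDs

The simulations in [1] use scenarios with exactly $m=1$, 2 or 3 entries in the target interval $[\phi-\epsilon_1,\phi+\epsilon_2]$, where $\phi<\phi+\epsilon_2<1$. For fixed $m$, this event has probability at least $e^{-O(n)}$.

To see this, take the pivot $(1,1)$ and require all other path values to exceed a fixed number in $(\phi+\epsilon_2,1)$. This has probability at least $e^{-O(n)}$, and it forces all entries outside the first column to exceed that number. Then, with probability bounded away from zero, exactly the first $m$ entries of the first column lie in the target interval.

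Consequently, all the upper bounds above remain valid after this selection.

## 5 Conclusion

We have determined, on the logarithmic scale, how often the generator of [1] produces any given toxicity surface or MTD contour. Its density is positive on all increasing matrices compatible with the pivot. Nevertheless, on fine grids it almost always produces an essentially one-dimensional problem, in which one level of drug A can be traded for one level of drug B.

Theorem 1 holds on every grid. Theorems 2 and 3 are asymptotic: they give no numerical bound for a $4\times4$ grid, and they do not show that the design rankings in [1] are wrong. They do identify what the generator fails to randomize. A benchmark meant to cover unequal potency or drug interaction should draw those features explicitly.

## References

1. H. Pan, R. Lin and Y. Yuan. Statistical properties of the keyboard design with extension to drug-combination trials. arXiv:1712.06718, 2017.
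2. A. P. Oron and P. D. Hoff. Small-sample behavior of novel phase I cancer trial designs. *Clinical Trials* 10, 2013.
3. M. Clertant and J. O'Quigley. Semiparametric dose finding methods. *J. R. Stat. Soc. B* 79, 2017.
4. P. A. Ferrari and L. R. G. Fontes. Fluctuations of a surface submitted to a random average process. *Electron. J. Probab.* 3, 1998.
5. M. Balázs, F. Rassoul-Agha and T. Seppäläinen. The random average process and random walk in a space-time random environment in one dimension. *Comm. Math. Phys.* 266, 2006.
6. G. Barraquand and I. Corwin. Random-walk in Beta-distributed random environment. *Probab. Theory Related Fields* 167, 2017.
7. C. Kipnis, C. Marchioro and E. Presutti. Heat flow in an exactly solvable model. *J. Stat. Phys.* 27, 1982.
8. G. Barraquand and F. Casini. Convergence of the KMP model to the KPZ equation. arXiv:2507.19222, 2025.
9. L. Bertini, D. Gabrielli and J. L. Lebowitz. Large deviations for a stochastic model of heat flow. *J. Stat. Phys.* 121, 2005.
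10. D. Heydecker. Pathological large deviations of the KMP process in dimension $d\ge2$. arXiv:2605.26652, 2026.
11. A. K. Hartmann, A. Krajenbrink and P. Le Doussal. Probing the large deviations for the Beta random walk in random medium. arXiv:2307.15041, 2023.
12. B. Meerson and P. V. Sasorov. Extreme current fluctuations in a nonstationary stochastic heat flow. *J. Stat. Mech.*, P12011, 2013.
13. Extreme deviations of energy transfer in the Kipnis–Marchioro–Presutti model. arXiv:2612.37355, 2026.

# Appendix

## A Lemma A: The cost of moving a random walk

Let $U_{t,y}$, for integers $t\ge0$ and $y$, be independent ${\rm Unif}(0,1)$ variables. Given $U$, let $P^U$ be the law of the chain $Y$ with $Y_0=0$ that moves from $y$ to $y+1$ at time $t$ with probability $U_{t,y}$, and otherwise stays at $y$.

**Lemma A.** Fix $C\ge1$. Uniformly in integers $0\le h\le T\le Cn$,
$$\Pr\left\{P^U(2Y_T-T\ge h)\ge n^{-C}\right\}\le e^{O(n)}\left(\frac{\log^5n}{n}\right)^h .$$

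*Proof.* Let $n$ be large, and put
$$\varepsilon=\frac{\log^5n}{n},\qquad\Lambda=\log(1/\varepsilon),\qquad L=\lceil\log^3n\rceil .$$
A *profile* is a nondecreasing function $H:\mathbb Z\to[\varepsilon,1]$ that equals $\varepsilon$ for $y<0$ and equals 1 for large $y$. Define
$$\Phi(H)=-\sum_{y\ge0}\log H(y),\qquad \omega_y(H)=\log\frac{H(y)}{H(y-L)} .$$
Telescoping gives
$$\sum_{y\ge0}\omega_y(H)=L\Lambda.\tag{2}$$

*Step 1: an exact exponential moment.* Let
$$(A_tH)(y)=U_{t,y}H(y-1)+(1-U_{t,y})H(y).$$
If $H=\varepsilon+(1-\varepsilon)G$, where $G$ is the distribution function of the position at time $t$, then $A_tH$ is the corresponding profile at time $t+1$. Since $\int_0^1(u\alpha+(1-u)\beta)^{-2}du=1/(\alpha\beta)$, every nonrandom profile satisfies
$$E\,e^{2\Phi(A_tH)}=\prod_{y\ge0}\frac1{H(y-1)H(y)}=\varepsilon^{-1}e^{2\Phi(H)} .$$

Choose times $0=t_0<\dots<t_M=T$ with gaps at most $L$ and $M=O(n/L)$. Let $A^{(i)}$ be the evolution from $t_{i-1}$ to $t_i$, and let $\Delta_i(H)=\Phi(A^{(i)}H)-\Phi(H)$. Iterating the last identity gives
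$$E\,e^{2\Delta_i(H)}=\varepsilon^{-(t_i-t_{i-1})}.\tag{3}$$

*Step 2: a bound for all profiles at once.* Let $R=\lceil\Lambda^2\rceil$ and $\eta=\Lambda/R\le1/\Lambda$. Let $\mathcal N$ be the set of profiles with $H(T)=1$ for which $\log H$ takes values in $\eta\mathbb Z$. Such a profile is determined by the positions of its $R$ increments, so $|\mathcal N|\le(T+1)^R=e^{O(L)}$.

Put $S_i=\max_{H\in\mathcal N}\Delta_i(H)$. The $S_i$ are independent, so (3) yields
$$E\,e^{2\sum_iS_i}\le|\mathcal N|^M\varepsilon^{-T}=e^{O(n)}\varepsilon^{-T}.\tag{4}$$
We claim that, in every environment, every profile with $H(T)=1$ satisfies
$$\Delta_i(H)\le S_i+L/4.\tag{5}$$

Take an auxiliary variable $\xi\sim{\rm Unif}[0,1)$, and define $\tilde H\in\mathcal N$ by
$$\log\tilde H(y)=\eta\lfloor\eta^{-1}\log H(y)+\xi\rfloor .$$
The error $d(y)=\log\tilde H(y)-\log H(y)$ has mean zero and finite support. Its oscillation on $[y-L,y]$ is at most $\eta$, and also at most $\omega_y(H)+\omega_y(\tilde H)$.

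The value $A^{(i)}H(y)$ is a convex combination of $H(y-L),\dots,H(y)$ with coefficients that depend only on $U$. Therefore
$$\frac{A^{(i)}\tilde H(y)}{A^{(i)}H(y)}=\sum_{z=y-L}^yw_{yz}e^{d(z)}$$
for probability weights $w_{yz}$ that do not depend on $\xi$. Hoeffding's lemma states that $\log Ee^X\le EX+\ell^2/8$ when $X$ takes values in an interval of length $\ell$. It gives
$$\log\frac{A^{(i)}\tilde H(y)}{A^{(i)}H(y)}\le\sum_zw_{yz}d(z)+\frac\eta8\{\omega_y(H)+\omega_y(\tilde H)\}.$$
Sum over $y$, use (2), and average over $\xi$. Since $E_\xi\Phi(\tilde H)=\Phi(H)$, we obtain $\Delta_i(H)\le E_\xi\Delta_i(\tilde H)+\eta L\Lambda/4$. This proves (5).

*Step 3: the conditioned walk.* Fix an environment in which $Z=P^U(2Y_T-T\ge h)\ge n^{-C}$. Let $Q$ be $P^U$ conditioned on $\{2Y_T-T\ge h\}$, and set
$$H_i(y)=\varepsilon+(1-\varepsilon)\,Q(Y_{t_i}\le y).$$
Then $H_i(T)=1$, $\Phi(H_0)=0$ and $\Phi(H_M)\ge\Lambda(T+h)/2$.

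Let $\mu_i$ be the law of $(Y_{t_{i-1}},Y_{t_i})$ under $Q$. Let $\nu_i$ have the same first marginal but the transition probabilities of $P^U$. Let $\delta_i$ be the relative entropy of $\mu_i$ with respect to $\nu_i$. Since $Q$ is Markov, the chain rule gives
$$\sum_i\delta_i=\log(1/Z)\le C\log n .$$

Fix $i$ and write $H=H_{i-1}$. Let $E_y=\{(z,z'):y-L<z\le z'\le y\}$, and define $r_y,\tilde r_y\ge0$ by $r_y^2=(1-\varepsilon)\mu_i(E_y)$ and $\tilde r_y^2=(1-\varepsilon)\nu_i(E_y)$. Then
$$H_i(y)=H(y-L)+r_y^2,\qquad A^{(i)}H(y)=H(y-L)+\tilde r_y^2,$$
and both quantities are at most $H(y)$.

Each pair $(z,z')$ lies in at most $L$ of the sets $E_y$. The triangle inequality in $\ell^2(E_y)$, and the bound of squared Hellinger distance by relative entropy, give
$$\sum_y(r_y-\tilde r_y)^2\le L\sum_{z,z'}\left(\sqrt{\mu_i(z,z')}-\sqrt{\nu_i(z,z')}\right)^2\le L\delta_i .$$
On the range $0\le r^2\le H(y)-H(y-L)$, the derivative of $r\mapsto\log(H(y-L)+r^2)$ is at most
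$$\frac2{\sqrt\varepsilon}\left(1-\frac{H(y-L)}{H(y)}\right)^{1/2}\le2\sqrt{\omega_y(H)/\varepsilon}.$$
By the Cauchy–Schwarz inequality and (2),
$$\Phi(H_i)-\Phi(A^{(i)}H_{i-1})\le2L\sqrt{\Lambda\delta_i/\varepsilon}.$$
The sum of the right side over $i$ is at most $2L\sqrt{\Lambda MC\log n/\varepsilon}$, which is $O(n)$ by the choice of $\varepsilon$.

Combining this with (5), we find that every such environment satisfies
$$2\sum_iS_i\ge\Lambda(T+h)-O(n).$$
By (4) and Markov's inequality, this has probability at most $e^{O(n)}\varepsilon^h$. ∎

## B Lemma B: The cost of reversing the order of total doses

A *box* is a nondegenerate closed rectangle $[s_1,s_2]\times[t_1,t_2]\subset D$ in the coordinates $(s,t)$. Its *height* is $s_2-s_1$. A function $g$ is *reversed* on the box if
$$g[s_1,t_1]>g[s_2,t_2]\quad\text{or}\quad g[s_1,t_2]>g[s_2,t_1].$$
We write $\mathcal B$ for the border path $(1,1)\to(J,1)\to(J,K)$.

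**Lemma B.** Fix $m$ disjoint boxes of total height $h$. The probability that $p^{(n)}$ is reversed on all of them is at most $n^{-hn+o(n)}$.

*Proof.* Fix $\delta>0$ smaller than a third of every height. Fix $C>h/\delta$, and put $\rho=n^{-C}$ and $d=\lceil\delta n\rceil$.

*Step 1: removing the pivot.* Condition on the pivot $c$, and let $p^\circ$ be a free sample built on its pivotal path. Map the path values linearly from $[0,p_c^\circ]$ to $[0,\phi]$ and from $[p_c^\circ,p_{\max}]$ to $[\phi,p_{\max}]$. Then refill the matrix with the same $U_v$.

The result $p$ has the law of the generator given $c$, and it is independent of $p^\circ_c$. By (1),
$$\max_v|p_v-p_v^\circ|\le|p_c^\circ-\phi| .$$
The beta density of $p^\circ_c/p_{\max}$ at $x$ is at least $\min(x,1-x)^{J+K}$. Hence $\Pr(|p_c^\circ-\phi|\le\rho)\ge e^{-O(n)}$, uniformly in $c$.

It therefore suffices to bound the probability that
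$$p^\circ_u\ge p^\circ_v-2\rho\quad\text{in every box}.\tag{6}$$
Here $u$ is the cell containing a corner of level $s_1$, and $v$ is the cell containing the opposite corner. There are $2^m$ choices of corners, and we fix one.

*Step 2: a reversal moves a walk.* By Theorem 1, we may now build $p^\circ$ on $\mathcal B$. Equation (1) says that $p^\circ$ is harmonic off $\mathcal B$ for the walk that steps from $z$ to $z^+$ with probability $U_z$, and to $z^-$ otherwise. Each step changes the level by $\pm1$ and lowers the offset by 1.

Consider a box with $t(u)>t(v)$, and let $w=v-(d,d)$. Some escalation path contains both $w$ and $v$, so Theorem 1 gives $(p_v^\circ-p^\circ_w)/p_{\max}\sim{\rm Beta}(2d,J+K-2d)$. For large $n$,
$$\Pr(p^\circ_v-p^\circ_w\le3\rho)\le2^{J+K}(3\rho/p_{\max})^{2d}\le n^{-hn}.$$
Outside this event, (6) implies $p^\circ_u\ge p^\circ_w+\rho$.

Run the walk from $u$ until it reaches level $s(w)$, offset $t(w)$, or $\mathcal B$. Every cell of offset $t(w)$ is comparable with $w$ in the partial order. So is every cell of $\mathcal B$ with larger offset. Thus, if the walk stops below level $s(w)$, it stops at a value at most $p^\circ_w$. Since $p^\circ$ is harmonic and bounded by 1, the walk must stop at level $s(w)$ with probability at least $\rho$.

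Split its path at the last visit to level $s(u)$. There are at most $(J+K)^2$ choices for the cell $z$ of that visit and the number $T$ of later steps. For one of them, the following holds with probability at least $\rho/(J+K)^2$: the walk from $z$ rises by $s(w)-s(u)$ in $T$ steps, while its level stays in $[s(u),s(v)]$ and its offset stays in $[t(v),t(u)]$.

The existence of such a pair $(z,T)$ depends only on the $U$ variables in this lattice box. By Lemma A, applied with a larger constant, and a union bound, it has probability at most $n^{-(s(v)-s(u)-2d)+o(n)}$.

If instead $t(u)<t(v)$, take $w=u+(d,d)$ and run the walk from $v$ down to level $s(w)$. The same bound follows, using Lemma A with $1-U$ in place of $U$.

For large $n$ the $m$ lattice boxes are disjoint, so these events are independent. Thus (6) has probability at most $mn^{-hn}+n^{-(h-2m\delta)n+o(n)}$. Let $\delta\downarrow0$. ∎

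## C Lemma C: Two forms of the rate

For a finite set $\mathcal T=\{t_0<\dots<t_r\}$ of rationals, let $N_s^{\mathcal T}(f)$ count the indices $i$ for which $(s,t_{i-1})$ and $(s,t_i)$ both lie in $D$ and $f[s,t_{i-1}]\ne f[s,t_i]$.

**Lemma C.**

(i) For $f\in\mathcal F$, the integral $\int N_s^{\mathcal T}(f)\,ds$ increases to $I(f)$ as $\mathcal T$ increases to $\mathbb Q$.

(ii) Let $\underline\gamma=\gamma_0\le\gamma_1\le\dots\le\gamma_{m+1}=\overline\gamma$ be contours. Suppose that $f=\alpha_i$ between $\gamma_i$ and $\gamma_{i+1}$, where $\alpha_0<\dots<\alpha_m$. Then
$$I(f)=\sum_{i=1}^m\int_{\{\gamma_{i-1}<\gamma_i<\overline\gamma\}}|\gamma_i'(t)|\,dt .$$

*Proof.* (i) For fixed $t$, the section $s\mapsto f[s,t]$ is nondecreasing. By monotonicity, $f$ is continuous at $(s,t)$ whenever this section is continuous at $s$. So, outside a countable set of $s$, every point of the antidiagonal with rational $t$ is a continuity point.

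For such $s$, the points in the definition of $N_s$ can be moved slightly to rational $t$ while consecutive values stay distinct. Hence $N_s^{\mathcal T}\uparrow N_s$. This shows that $N_s$ is measurable, and monotone convergence applies.

(ii) For a Lipschitz function $\gamma$, the area formula states that
$$\int_E|\gamma'|\,dt=\int\#\{t\in E:\gamma(t)=s\}\,ds .$$
It follows that, for almost every $s$, each $\gamma_i$ takes the value $s$ finitely often, with a nonzero derivative each time. Ordered curves through a common such point have equal derivatives there.

Thus $f$ changes value exactly at the points of $D$ where the antidiagonal meets one of the curves. Count each such point on the curve of lowest index through it, and apply the area formula again. ∎

## D Proof of Theorem 2 – Large deviations

Let $B_\delta(f)$ be the open ball of radius $\delta$ in $\mathcal F$. We prove that, for every $f\in\mathcal F$,
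$$\inf_{\delta>0}\limsup_{n\to\infty}\frac{\log\Pr(p^{(n)}\in B_\delta(f))}{n\log n}\le-I(f)\le\inf_{\delta>0}\liminf_{n\to\infty}\frac{\log\Pr(p^{(n)}\in B_\delta(f))}{n\log n}.\tag{7}$$
Together these bounds imply that $I$ is lower semicontinuous. The second gives the LDP lower bound for open sets. Since $\mathcal F$ is compact, the first gives the upper bound for closed sets by a finite covering.

### D.1 Upper bound

We may assume that $I(f)>0$. Let $0<h<I(f)$, and choose $\mathcal T$ with $\int N_s^{\mathcal T}(f)\,ds>h$. Let $O_i$ be the set of $s$ for which $(s,t_{i-1})$ and $(s,t_i)$ are continuity points of $f$ with different values. Then $\sum_i|O_i|>h$.

If $s\in O_i$, there are arbitrarily small $r$ such that $f$ is reversed on the box $[s-r,s+r]\times[t_{i-1},t_i]$ and continuous at its corners. Apply Vitali's covering theorem to each $O_i$. This gives finitely many such boxes with disjoint interiors and total height greater than $h$. After a slight shrinking they are disjoint and keep these properties.

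For monotone functions, convergence in $L^1$ implies pointwise convergence at the continuity points of the limit. Hence:

> **(R)** There are $\delta>0$ and finitely many disjoint boxes, of total height greater than $h$, on all of which every $g\in B_\delta(f)$ is reversed.

Lemma B now gives the first inequality in (7).

### D.2 Lower bound

Assume that $I(f)<\infty$, and fix $\delta>0$.

*Step 1: a simpler surface.* We construct $q\in\mathcal F$ with the following properties:

- $\|q-f\|_1<\delta$;
- $q$ takes finitely many values, all in $(0,1)\setminus\{\phi\}$;
- $q$ is locally constant off finitely many antidiagonals and finitely many segments parallel to the dose axes;
- these segments have total length less than $I(f)+\delta$.

First compose $f$ with a nondecreasing step function that is uniformly close to the identity and takes values in $(0,1)\setminus\{\phi\}$. By Lemma C(i), the result $f_0$ satisfies $I(f_0)\le I(f)$. Let $\gamma_0,\dots,\gamma_{m+1}$ be its contours, as in Lemma C(ii).

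Partition $[-a,b]$ at $0$, at $b-a$, and at the points of $\theta+\tau\mathbb Z$. On each interval $[t',t'']$ of the partition, replace $\gamma_i$ by
$$\hat\gamma_i(t)={\rm median}\{\gamma_i(t')-(t-t'),\ \gamma_i(t''),\ \gamma_i(t')+(t-t')\}.$$
This preserves the order of the contours, fixes $\underline\gamma$ and $\overline\gamma$, and moves each contour by at most $2\tau$.

On $[t',t'']$, the new curve is an axis-parallel segment of length $|\gamma_i(t'')-\gamma_i(t')|$ followed by a piece of an antidiagonal. Let $X_i=\{\gamma_i=\gamma_{i-1}\}$ and $X_i'=\{\gamma_i=\overline\gamma\}$. The segment need not be counted if both $t'$ and $t''$ lie in $X_i$, or both lie in $X_i'$, because it then repeats another segment or lies on $\partial D$.

Averaged over $\theta\in[0,\tau)$, the counted length is at most
$$\sum_{i=1}^m\int_{-a}^{b-\tau}\frac{|\gamma_i(t+\tau)-\gamma_i(t)|}{\tau}\{1-1_{X_i}(t)1_{X_i}(t+\tau)\}\{1-1_{X_i'}(t)1_{X_i'}(t+\tau)\}\,dt+O(\tau).$$
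As $\tau\to0$, this tends to $I(f_0)$, by bounded convergence, continuity of translation in $L^1$, and Lemma C(ii). Suitable $\tau$ and $\theta$ therefore give $q$.

*Step 2: passing to the grid.* For $v=(j,k)$, let $z_v=((j-\vartheta)/n,(k-\vartheta)/n)$ and $q_v=q(z_v)$. Choose $\vartheta\in(0,1)$ so that no $z_v$ lies on a line containing one of the segments or antidiagonals of Step 1.

If $q_{J1}>\phi$, let $c$ be the first cell of column 1 with $q_c>\phi$. Otherwise, let $c$ be the last cell of row $J$ with $q_c<\phi$. Reset $q_c=\phi$. The matrix $(q_v)$ remains monotone, and $c\in\mathcal B$.

It suffices to prove the bound along subsequences on which $s(c)/n$ converges. Let $\Sigma$ be the finite set consisting of this limit and the levels of the antidiagonals of Step 1.

Lengthen each segment slightly at both ends, possibly beyond $D$. Do this so that the total length stays below $I(f)+\delta$ and the set $\Sigma'$ of levels of the new endpoints is disjoint from $\Sigma$.

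Take parents with respect to $\mathcal B$, and distinguish two kinds of cells $v\notin\mathcal B$.

- The cell is *forced* if the straight segment from $z_{v^-}$ to $z_{v^+}$ meets a lengthened segment. For large $n$ there are at most $(I(f)+\delta)n$ forced cells. They form a bounded number of runs of consecutive cells, each within a row or a column.
- The cell is *bad* if it is not forced and $q_{v^-}\neq q_{v^+}$. Every bad cell has level within $o(n)$ of $n\Sigma$.

*Step 3: a change of measure.* By Theorem 1, we may use $\mathcal B$ as the pivotal path when the pivot is $c$. Define a law $\tilde P$ by modifying the generator in three ways.

1. Take the pivot to be $c$.
2. Condition on $|p_v-q_v|\le\delta$ for all $v\in\mathcal B$.
3. At each forced cell, draw $U_v$ uniformly from a subinterval of $[0,1]$ of length $\kappa=1/(n\log n)$. Choose it to contain the value that makes $p_v$ the point of $[p_{v^-},p_{v^+}]$ nearest to $q_v$.

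The event in item 2 has probability at least $e^{-O(n)}$. Indeed, it holds if each unsorted uniform variable falls within $\delta$ of its own target, because sorting does not increase the maximum distance to a sorted list. So the density of $\tilde P$ with respect to the original law is at most
$$e^{O(n)}\kappa^{-(I(f)+\delta)n}=n^{(I(f)+\delta)n+o(n)}.\tag{8}$$

*Step 4: the surface under $\tilde P$.* Let $e_v=\tilde E(q_v-p_v)_+$.

- On $\mathcal B$, we have $e_v\le\delta$.
- At a bad cell, $e_v\le1$.
- At a forced cell, $p_v\ge\min(q_v,p_{v^+})-\kappa$ and $q_v\le q_{v^+}$. Hence $e_v\le e_{v^+}+\kappa$.
- At any other cell, $q_{v^-}=q_v=q_{v^+}$, and $U_v$ is uniform and independent of the parents' values. Hence $e_v\le(e_{v^-}+e_{v^+})/2$.

Consider the walk that steps from a forced cell $v$ to $v^+$, and elsewhere chooses a parent by a fair coin. Let $\pi_v$ be the probability that, started from $v$, it meets a bad cell before $\mathcal B$. It takes at most $J+K$ steps, so
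$$e_v\le\delta+(J+K)\kappa+\pi_v .$$

Along this walk $j$ never decreases, and each forced step increases it. The walk therefore takes at most one step from each row run. Once in a column run, it follows the run to its end. At that point it has either reached $\mathcal B$ or has level within $O(1)$ of $n\Sigma'$.

With probability $1-o(1)$, no stretch of consecutive coin tosses changes the level by more than $n^{2/3}$. On this event, every unforced cell visited before $\mathcal B$ has level within $o(n)$ of either $s(v)$ or $n\Sigma'$. Since $\Sigma\cap\Sigma'=\emptyset$, it follows that $\pi_v\to0$ uniformly over the cells for which $s(v)/n$ stays a fixed distance from $\Sigma$.

The same argument bounds $\tilde E(p_v-q_v)_+$. The walk then steps from forced cells to $v^-$, and rows and columns exchange roles. We conclude that
$$\limsup_{n\to\infty}\tilde E\|p^{(n)}-q\|_1\le2ab\,\delta .$$

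By Markov's inequality, $\tilde P\{\|p^{(n)}-f\|_1<(5ab+1)\delta\}\ge1/2$ for large $n$. By (8), this event has probability at least $n^{-(I(f)+\delta)n-o(n)}$ under the original law. Since $\delta$ is arbitrary, the second inequality in (7) follows. ∎

## E Proof of the Corollary – Concentration

(a) Almost every point of $D$ is a continuity point of a given $f\in\mathcal F$. So $I(f)=0$ implies that $f$ is almost everywhere a function of $x+y$. The surfaces at distance at least $\delta$ from all such functions form a compact set. On that set the lower semicontinuous rate $I$ is bounded away from zero, and Theorem 2 applies.

(b) For the lower bound, let $\eta=\delta/(2ab)$, take $\xi\sim{\rm Unif}[0,1)$, and set $g=\min(1,\eta\lfloor f/\eta+\xi\rfloor)$. Then $g\in\mathcal F$ and $\|g-f\|_1<\delta$. For any two points,
$$\Pr\nolimits_\xi\{g(z)\ne g(z')\}\le|f(z)-f(z')|/\eta .$$
Lemma C(i) gives $E_\xi I(g)\le\eta^{-1}\iint|\partial_tf|\,ds\,dt$. Hence some $g\in B_\delta(f)$ has $I(g)=O(1/\delta)$.

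For the upper bound, choose a box, of height $\sigma$ say, on which $|\partial_tf|$ is bounded away from zero. Across this box, on any antidiagonal, a step function with $N$ jumps is at $L^1$ distance at least a constant times $1/(N+1)$ from $f$. By the Cauchy–Schwarz inequality, there is a constant $C'>0$ such that every $g\in\mathcal F$ satisfies
$$\|g-f\|_1\ge C'\int\frac{ds}{N_s(g)+1}\ge\frac{C'\sigma^2}{I(g)+\sigma},$$
where the integral is over the levels of the box. Thus $I(g)\ge C'\sigma^2/\delta-\sigma$ whenever $\|g-f\|_1\le\delta$. Theorem 2 now gives both bounds. ∎

## F Proof of Theorem 3 – MTD contour

For a contour $\gamma$, let $f_\gamma=1\{s>\gamma(t)\}\in\mathcal F$. Lemma C(ii) gives $I(f_\gamma)=V(\gamma)$. Also,
$$\|f_\gamma-f_{\tilde\gamma}\|_1=\tfrac12\int|\gamma-\tilde\gamma|\,dt .$$
So $\gamma\mapsto f_\gamma$ is a homeomorphism from the compact space of contours onto its image. It suffices to prove (7) at $f=f_\gamma$, with $p^{(n)}$ replaced by $f_{\Gamma_n}=1\{p^{(n)}>\phi\}$.

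If $1\{p^{(n)}>\phi\}$ is reversed on a box, then so is $p^{(n)}$. The upper bound therefore follows from (R) and Lemma B.

For the lower bound, wherever $f_{\Gamma_n}$ and $f_\gamma$ differ we have $|p^{(n)}-f_\gamma|\ge\min(\phi,1-\phi)$. Hence
$$\|f_{\Gamma_n}-f_\gamma\|_1\le\frac{\|p^{(n)}-f_\gamma\|_1}{\min(\phi,1-\phi)},$$
and the lower bound of Theorem 2 at $f_\gamma$ completes the proof. ∎
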